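# Multiversion Garbage Collection Without Announcements: Tight Bounds for a Single Writer

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiversioning schemes that combine constant time overhead with near-minimal space have queries announce their timestamps. We determine the cost of dropping the announcements for an array of $V$ cells with a single writer, in memory managed by an ordinary garbage collector without weak references. Readers never write to shared memory, so the writer cannot tell which snapshots exist.

Suppose there are at most $L$ writes, where $\lceil\log(L+1)\rceil^3\le V\le L/2$. We show that retaining at most $g$ unneeded versions per reader costs $\Theta(\alpha_g(V))$ amortized steps per write or snapshot, not counting the collector's work. Here $\alpha_g$ is an inverse Ackermann function. Constant time suffices for $g=\log^*L$, but for no fixed $g$. The lower bound allows randomization and arbitrarily slow reads. The matching implementation takes a snapshot with one load and reads from it in $O(\log^2L\log\log L)$ expected steps. It occupies $O(V+H+P\log^2L)$ words when $P$ readers currently need $H$ old versions.

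## 1 Introduction

A multiversion system keeps overwritten values so that a long query can read a consistent past state while updates continue. Each version is current during an interval of timestamps. It is needed as long as it is current or some query's timestamp lies in that interval. Reclaiming the other versions is the multiversion garbage collection (MVGC) problem.

Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei [2] solved MVGC in constant amortized time per version. In their *range-tracking object*, each of $P$ processes announces the timestamp of its query, and old intervals are compared with the announcements. The object retains at most $2H_{max}+O(P^2\log P)$ old versions, where $H_{max}$ is the peak number needed. They also show that extra work brings the factor 2 arbitrarily close to 1.

We ask how much of this guarantee depends on the announcements. In a garbage-collected language, a query could take a snapshot by loading a pointer and finish by forgetting it. Such an *invisible* reader needs no registration and causes no write contention. However, the known schemes with invisible readers either spend logarithmic time per write or can retain far more than is needed.

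| Scheme | Readers | Amortized steps per write | Words retained |
|---|---|---|---|
| Range tracking [2] | announce | $O(1)$ expected | $O(V+H_{max}+P^2\log P+P^2\log L)$ |
| SMV [12] | invisible | $O(1)$ | unbounded |
| Periodic copying [9, 11] | invisible | $O(1)$ | $O((P+1)V)$ |
| Path copying [7] | invisible | $O(\log V)$ | $O(V+H\log V)$ |
| This paper | invisible | $O(1)$ | $O(V+H+P\log^2L)$ |

Here $V$ is the number of cells, $L$ bounds the number of writes, and $H$ is the number of old versions needed *now*. We assume that $V$ is at least about $\log^3L$.

We show that, with a single writer, announcements are unnecessary for constant time and near-minimal space. For every $g\ge0$, our implementation performs writes in $O(\alpha_g(V))$ amortized steps. It leaves at most $g(P+1)/2$ unneeded versions reachable, plus one for each read in progress. Taking $g=\log^*L$ gives constant time with a factor of exactly 1 on the number of needed versions. Taking $g=0$ gives inverse-Ackermann time and retains only needed versions.

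We then show that this trade-off is optimal. If invisible readers are used and one reader can cause at most $g$ unneeded versions to be retained, then operations take $\Omega(\alpha_g(V))$ amortized steps, provided $L\ge2V$. So in constant time no additive term that depends only on $P$ is achievable together with the factor 1. If $\varepsilon H+g$ unneeded versions are tolerated, the lower bound is $\Omega(\alpha_g(\min(V,1/\varepsilon)))$. We match it for $\varepsilon=0$.

Without announcements, one layout of pointers must be good for every set of snapshots that might still be held. A snapshot must reach few versions that it does not need. The bookkeeping that it reaches must not outweigh the versions. The writer's own pointers must not keep old versions alive. We meet these requirements with two layers. Within short blocks of time, the heap is wired as a circuit for range queries. Across blocks, we use an interval tree with a search index whose waste can be charged to needed versions. The lower bound reverses the first connection: every correct heap contains such a circuit.

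Our scheme does not subsume that of [2], which supports concurrent wait-free updates and frees memory itself. We have one writer, or several serialized by a lock, and we rely on a collector whose work we do not count. Reading a cell that has changed since the snapshot takes polylogarithmic expected time.

Complete proofs appear in the appendices.

## 2 Related Work

**Garbage Collection.** Wei et al. [15] give more practical schemes based on the range tracker of [2], with $O(H_{max}+P^2\log P)$ reachable versions. Ben-David et al. [3] collect precisely with a single writer, using path copying and visible readers.

Perelman, Fan and Keidar [13] show that a transactional memory with invisible reads cannot itself discard useless versions. Sulimany, Cory and Petrank [14] show that adaptive snapshots require visible reads. In our setting the algorithm never decides to discard anything. That is left to the collector, which sees the readers' local variables. SMV [12] uses the same division of labour and is the closest earlier scheme, but there a reader keeps alive every version overwritten after it started.

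**Persistent Arrays and Range Queries.** Fat nodes [7] make an array persistent with constant-time writes, but keep its whole history. Copying the array every $\Theta(V)$ writes [9, 11] limits the loss to $O(V)$ words per snapshot.

The circuit in Lemma 3 is due to Yao [16] and to Alon and Schieber [1]. The hard family in Lemma 12 and its gate count follow Chazelle and Rosenberg [6]. We prove that count for every subfamily, which lets the lower bound tolerate unneeded versions. Our segments combine interval trees [8] with the logarithmic method [4]. What is new is the connection to MVGC and a searchable layout whose size is bounded for all sets of snapshots at once.

## 3 Preliminaries

One *writer* and any number of *readers* run asynchronously and access memory by reads and writes. A word holds a pointer, a cell number or a timestamp. Allocating $n$ words takes $n$ steps. An object is *reachable* if a path of pointers leads to it from a global variable or from a local variable of some process. Space is the number of reachable words, measured between writes. Logarithms are binary.

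**Definition 1 (Multiversion Array).** A multiversion array has $V$ cells, initially empty, and supports three operations.

- `write(x,o)` stores in cell $x$ a new constant-size object $o$, called a *version*. The caller keeps no pointer to $o$. The $t$-th write advances the time from $t-1$ to $t$.
- `snapshot()` returns a *handle* for the current time.
- `read(h,x)` returns a pointer to the version that $x$ held at the time of handle $h$, or null if $x$ was empty.

Only the writer calls `write`, and it does so at most $L$ times. A reader holds one handle at a time and releases it by forgetting it.

A version *born* at write $b$ and overwritten at write $d$ has the interval $[b,d)$. For a current version, $d=\infty$. A version is *needed* if it is current or its interval contains the time of a held handle. It is *stale* if it is reachable but not needed. In a given configuration, $P$ is the number of readers holding handles and $H$ is the number of needed versions that are not current.

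**Assumption 2.**

1. Readers are invisible: they modify only memory that no other process can access.
2. Pointers are opaque: they are obtained only by allocation, as arguments, or by loading them.
3. Collection is unobservable: there are no weak references, finalizers or readable reference counts.

An implementation has *amortized cost* $\tau$ if its initialization together with any $T$ writes and snapshots takes at most $\tau(V+T)$ steps.

**Union Circuits.** A *union circuit* over an ordered set of points has an input node $\{z\}$ for each point $z$. Each of its *gates* is a node equal to the union of two earlier nodes. A *range* is a nonempty set of consecutive points. The circuit *computes* a range if some node equals it.

**Ackermann's Function.** Let $A(0,j)=A(k,0)=4$. For $k,j\ge1$, let
$$A(k,j)=a\cdot A(k-1,a),\qquad\text{where } a=A(k,j-1).$$
Then $A(k,j)\ge4^{j+1}$ for $k\ge1$, and $A(k,j)\ge4^{k+1}$ for $j\ge1$. For an integer $g\ge0$, define
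$$\alpha_g(n)=\min\{k\ge1: A(k,g+1)\ge n\}.$$
Up to constant factors, $\alpha_0$ is the usual inverse Ackermann function. For fixed $g$, $\alpha_g(n)$ is unbounded. Since $A(2,j)\ge2^{A(2,j-1)}$, we have $\alpha_g(n)\le2$ whenever $g\ge\log^*n$.

## 4 Protecting Versions Within a Block

Let $\ell=\lceil\log(L+1)\rceil$. In Sections 4 and 5 we assume $\ell\ge2$ and $V\ge\ell^3$. A smaller array can be padded with unused cells. Fix $g\ge0$ and put $k=\alpha_g(\ell)$, so that $k\le\ell$.

The writer wraps each version in an immutable record containing its cell and birth time, and we identify the version with its record. A global array `Val` holds the current versions. A global pointer `Cur` holds the handle for the current time.

*Block* $j$ consists of the times $j\ell,\dots,(j+1)\ell-1$. The block containing the current time is *open*, and earlier blocks are *closed*. A handle stores its time, a pointer to an *input node* (described below) and a pointer to a *block node* (described in Section 5).

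A *stream* is a singly linked list ending in an empty cell, its *tail*. To append an item, the writer stores it in the tail and then links a new tail. Whoever holds a cell of a stream reaches only the items from that cell onward. Thus a writer that keeps only the tail can extend a stream without keeping its contents alive.

**Lemma 3 ([1, 16]).** *If $n\le A(k,j)$, there is a union circuit on $n$ points with at most $2kjn$ gates in which every range is the union of at most $2k+4$ nodes.*

Cut each block into *sub-blocks* of $\gamma=\min(\ell,\lfloor g/2\rfloor+1)$ times, the last possibly shorter. These are the points of the circuit of Lemma 3, with $j=g+1$. The decompositions of all ranges are tabulated at initialization.

When a block opens, the writer allocates a copy of the circuit. Each node gets a pointer to its own stream and a list of pointers to the gates that use it. A handle points to the input node of its sub-block. The writer keeps only the stream tails and the input nodes of the current and future sub-blocks.

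To *attach* a version, the writer finds the range of sub-blocks of the open block that meet its interval. If this range is nonempty, the writer appends the version to the streams of the nodes in its decomposition. A version is attached when it is overwritten. It is also attached when its birth block closes, if it is still current then.

**Lemma 4.** *Let $s$ be a time in block $j$.*

1. *Suppose the interval $[b,d)$ of a version contains $s$, and $b$ or $d$ lies in block $j$. Then the version is reachable from the input node of $s$ before it is replaced in `Val`.*
2. *At most $g/2$ of the versions reachable from that node have intervals that miss $s$.*
3. *The circuit of a block, including its streams, costs $O(k\ell)$ steps and words.*

## 5 Protecting Versions Across Blocks

It remains to make each overwritten version reachable from exactly the blocks strictly between the block of its birth and the block in which it is overwritten.

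### 5.1 Segments and Groups

The closed blocks are partitioned into *segments*, whose lengths are the decreasing powers of two in the binary representation of the number of closed blocks. When a block closes, one new segment is created from that block and zero or more preceding segments, which then cease to exist. At most $\ell$ segments exist at once, and each block belongs to at most $\ell$ segments during the execution.

Let $e(S)$ be the last time in segment $S$. The *members* of $S$ are the versions born in $S$ whose intervals contain $e(S)$. They belong to distinct cells. The *life* of $S$ consists of the blocks that are open while $S$ exists.

Each segment is partitioned into *groups* of consecutive blocks. The members of a group are the members of the segment born in it. The groups satisfy two conditions:

- **(G1)** Each group has at most $\ell$ members.
- **(G2)** Any two adjacent groups together have more than $\ell$ members.

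The open block counts as a group of its own. For each group, the writer keeps a doubly linked list of the cells whose current version was born in it, and the length of this list. For each cell, it keeps a pointer to its group and its list position.

To create a segment, the writer scans the old groups from earliest to latest. It adds each to the new group being formed unless the total list length would exceed $\ell$, in which case it starts another group. This gives (G1) and (G2). An old group that is not merged keeps its record, so its cells are not touched.

Each group has an empty *link*, which will be filled once. The node of a newly opened block points to a new link. When a group is formed from one or more old groups, it receives a new link. The link of each of those old groups is then filled with three things:

- a pointer to the new link;
- a *near list* of the new group's members that were born in its earlier old groups;
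- the new group's left entry, defined below.

The near lists made for one new group are suffixes of a single immutable list. Each block node thus leads to a chain of at most $\ell$ filled links.

### 5.2 Ladders

A *ladder* has *rungs* $1,\dots,n$. Rung $i$ points to rung $i+1$ and to the start of a stream, called *bucket* $i$. We use Myers's random-access stack [10]: with one extra forward pointer per rung, built in $O(n)$ total steps, any later rung can be reached in $O(\log n)$ steps.

Each segment $S$ is created with two ladders with empty buckets. When a member is overwritten while $S$ exists, it is *filed* in one bucket of each ladder.

**The left ladder** has one rung per group. Number the groups $G_1,\dots,G_n$ from *latest to earliest*. Members of $G_i$ are filed in bucket $i$. The *left entry* of $G_i$ is a pointer to rung $i+1$. The writer keeps the bucket tails but no pointer to a rung.

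**The right ladder** has $\lceil M/\ell\rceil$ rungs, where $M$ is the number of members. Members fill the buckets in the order in which they are overwritten, $\ell$ to a bucket. Suppose a block in the life of $S$ closes after $f<M$ members have been filed, and let $i=\lfloor f/\ell\rfloor+1$. Its block node receives a *right entry*, consisting of the present tail of bucket $i$ and a pointer to rung $i+1$. The writer keeps only the tail of the bucket being filled and the next rung.

A pointer to a nonexistent rung is null. When a segment ceases to exist, the writer drops everything it kept for its ladders.

### 5.3 Indexing the Ladders

A reader must find the bucket holding a given cell's version. One index per ladder would be too wasteful, since a reader would reach index entries for buckets that it cannot reach. We limit this waste to a $1/\ell$ fraction of the preceding buckets.

Divide the bucket numbers into *coarse spans* $[2^j,2^{j+1})$. Divide each coarse span into at most $2\ell$ *fine spans* of length at most $\max(1,\lfloor2^j/\ell\rfloor)$. Spans are truncated at $n$. Each span has a *dictionary*. When a version of cell $x$ is filed in bucket $i$, the pair of integers $(x,i)$ is inserted in the dictionaries of the two spans containing $i$.

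Rung $i$ points to a list of the dictionaries of:

- the fine span containing $i$;
- the later fine spans of the same coarse span;
- all later coarse spans.

These lists share their suffixes and use one cell per span. Each has length $O(\ell)$ and covers buckets $i,\dots,n$.

A dictionary is a stream of hash tables, of which the writer keeps only the last. Let $c$ be the number of pairs the dictionary would receive if all members were filed, and let $r$ be the number of those not yet received. Insertions go to the last table. If, after an insertion, that table holds at least $\max(r,c/\ell)$ pairs, the writer appends a new empty table.

Tables use chaining and universal hashing [5]. A table starts at constant size and doubles by building a new copy and changing one pointer. Old copies are left intact.

To *search a ladder* for $x$ from rung $i$, a reader looks up $x$ in the dictionaries on that rung's list. If it finds a pair $(x,i')$ with $i'\ge i$, it moves to rung $i'$ and scans the bucket. Figure 1 assembles the operations.

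```
write(x, o):                                   // the t-th write
  if t mod ℓ == 0:
    attach the current versions born in the open block
    give the open block its right entries
    close it, create the new segment, and open the next block
  old = Val[x]
  if old != null:
    attach old
    if old was born in a closed block: file old in that block's segment
    remove x from the list of its group
  Val[x] = new Record(x, t, o)
  add x to the list of the open block
  Cur = new Handle(t, input node of t, node of the open block)

snapshot(): return Cur

read(h, x):
  v = Val[x]
  if v == null or v.birth <= h.time: return v
  scan the stream of each circuit node reachable from h's input node
  for each filled link on the chain of h's block:
    scan its near list, and search the ladder from its left entry
  for each right entry of h's block:
    scan the stream from its cell, and search the ladder from its rung
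  return the version of x found with the largest birth <= h.time, or null
```

**Figure 1.** The multiversion array. A read marks visited circuit nodes in private memory.

### 5.4 Properties of the Implementation

**Theorem 5.** *The implementation is linearizable and wait-free, and its readers are invisible.*

A write is linearized when it sets `Cur`, and a snapshot when it loads `Cur`. All pointers needed to find a version are installed before that version leaves `Val`.

**Theorem 6.** *The amortized cost is $O(\alpha_g(\ell))$, and a snapshot takes one step. A read takes $O(1)$ steps if the cell has not been written since the snapshot. Otherwise it takes $O(\ell^2\log\ell)$ expected steps, provided the operations are chosen independently of the hash functions.*

Each block takes part in up to $\ell$ segment creations, but contains $\ell$ writes to pay for them.

**Theorem 7.** *In every configuration between writes, $O(V+H+P\ell^2)$ words are reachable. At most $g(P+1)/2$ versions are stale, not counting one version that each read in progress may have loaded from `Val`.*

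Only the circuits expose stale versions. For the bound on words, each reader enters $O(\ell)$ ladders. Each ladder wastes only a $1/\ell$ fraction of a quantity that can be charged to needed versions.

## 6 Bounding the Cost of Invisibility

The next theorem puts no restriction on the layout of memory or on the time taken by reads. It uses only sequential executions, so it also applies to implementations that allow concurrent writers.

**Theorem 8.** *Let $L\ge2V$, let $g\ge0$ be an integer, and let $\varepsilon\ge0$. Consider a multiversion array that satisfies Assumption 2 and has amortized cost $\tau$. Suppose that, in executions with at most one reader, at most $\varepsilon H+g$ versions are stale whenever no operation is in progress. Then*
$$\tau\ \ge\ \frac{\alpha_g(\min(V,1/\varepsilon))-2}{11},$$
*where $1/0=\infty$. The same holds for randomized implementations whose cost and stale-version bounds hold in expectation.*

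The writer cannot tell which snapshot is held, so its heap must serve all of them. For most versions, the set of snapshots that reach the version is then exactly its interval. This turns the heap into a union circuit, and we choose intervals for which every such circuit is large.

Invisibility is essential here. In a sequential execution, a single reader that announces its time needs only a log. The writer appends an overwritten version to this log exactly when it was born no later than that time.

**Corollary 9.** *Let $\ell\ge2$ and $\ell^3\le V\le L/2$. Under Assumption 2, the least amortized cost of a multiversion array in which one reader leaves at most $g$ versions stale, when no operation is in progress, is $\Theta(\alpha_g(V))$.*

*Proof.* Theorems 5–7 give the upper bound, since $\alpha_g(\ell)\le\alpha_g(V)$. Theorem 8 with $\varepsilon=0$ gives the lower bound, together with the trivial bound $\tau\ge1/2$. ∎

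## A Correctness and Analysis of the Implementation

### A.1 Circuits

**Proof of Lemma 3.** We use induction on $(k,j)$. If $k=0$ or $j=0$, then $n\le4$ and no gates are needed.

Otherwise let $a=A(k,j-1)$. Cut the points into pieces of $a$ points, the last possibly shorter. Build three sets of gates:

- all prefixes and suffixes of every piece, using at most $2n$ gates;
- the circuit for $(k,j-1)$ inside every piece, using at most $2k(j-1)n$ gates;
- the circuit for $(k-1,a)$ whose inputs are the $\lfloor n/a\rfloor\le A(k-1,a)$ full pieces, using at most $2(k-1)n$ gates.

The total is at most $2kjn$. A range inside one piece is handled by induction. Any other range consists of a suffix, a possibly empty range of full pieces, and a prefix. It needs at most $2+2(k-1)+4$ nodes. ∎

**Proof of Lemma 4.** An input node reaches a circuit node exactly when its sub-block belongs to that node's set. So it reaches an attached version exactly when its sub-block meets that version's interval.

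For claim 1, if $d$ lies in block $j$, the version is attached when it is overwritten. Otherwise it is born in block $j$ and is attached when that block closes.

For claim 2, consider a version whose interval meets the sub-block of $s$ but misses $s$. It is born at a time $t>s$ or overwritten at a time $t\le s$. In both cases $t$ is a time of the sub-block other than its first. Each such $t$ accounts for at most one version, so there are at most $\gamma-1\le g/2$ of them.

For claim 3, there are $n=\lceil\ell/\gamma\rceil\le A(k,g+1)$ sub-blocks. If $\gamma=\ell$, no gates are needed. Otherwise $\gamma\ge(g+1)/2$ and $n\le2\ell/\gamma$, so there are at most $2k(g+1)n\le8k\ell$ gates. A block has at most $2\ell$ attachments, each costing $O(k)$. ∎

### A.2 Correctness

**Invariant 10.** *If a member of group $G$ was born in block $u$, then it is on a near list on the chain of every block $j>u$ of $G$.*

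*Proof.* We use induction on the creation of groups. If $u$ and $j$ lay in different old groups, the version is put on the near list of the old group containing $j$. If they lay in the same old group, the version was already a member of that group, and the induction hypothesis applies. ∎

**Lemma 11.**

1. *The interval of every version reachable from the node of block $j$ contains all of block $j$.*
2. *Suppose $o$ is born before block $j$ and overwritten after it. Once $o$ has been filed, any read of its cell that goes on to search from the node of block $j$ finds $o$.*

*Proof.* Dictionaries contain only integers. So the versions reachable from the block node are of two kinds.

The first kind is reached through a near list or a left entry made for a segment $S$ containing block $j$. Such a version is a member of $S$ born before block $j$. Its interval contains $e(S)$, and hence all of block $j$.

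The second kind is reached through a right entry for a segment $S$ that precedes block $j$. Such a version was born in $S$ and filed after block $j$ closed. This proves claim 1.

For claim 2, let $S$ be the segment containing the birth block of $o$ when $o$ is overwritten. Then $o$ is a member of $S$ and is filed there. There are three cases.

- Block $j$ is in the group of $o$. Invariant 10 applies.
- Block $j$ is in a later group $G_i$ of $S$. Then $o$ is in a left bucket numbered at least $i+1$. The left entry of $G_i$ is on the chain of block $j$.
- Block $j$ follows $S$. Then it is in the life of $S$ and closed before $o$ was filed. So $o$ is either in the stream that starts at the cell of its right entry, or in a bucket at or after the rung of that entry.

If $o$ is in a bucket at or after an entry rung, its pair is in a dictionary on that rung's list. The members of $S$ belong to distinct cells, so no other pair of this ladder has the same key. Pairs are never removed, and each new copy of a table contains all pairs of the old one. Hence the lookup succeeds. ∎

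**Proof of Theorem 5.** Consider a read of $x$ with a handle for time $s$. The handle was published after write $s$ updated `Val`. So if `Val[x]` is null or was born no later than $s$, it is the correct answer.

Otherwise, if $x$ was empty at time $s$, no version of $x$ was born by time $s$, and the read returns null. In the remaining case, the version $o$ that $x$ held at time $s$ has already left `Val`. By Lemma 4(1) or Lemma 11(2), the search finds $o$. Among all versions of $x$, it has the largest birth time not exceeding $s$, so it is returned.

Reads traverse structures of bounded size and modify only private memory. The writer never waits. ∎

### A.3 Time Bounds

**Proof of Theorem 6.** Initialization takes $O(V+\ell^3)=O(V)$ steps, including the table of decompositions and the first circuit. Each further block costs $O(k\ell)$ steps for its circuit and $O(\ell)$ steps for its right entries. Filing a version takes $O(1)$ amortized steps.

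Creating a segment costs $O(1)$ steps per old group, rung and span. The number of each is at most proportional to the number of blocks in the segment. A block lies in at most $\ell$ segments, so this costs $O(\ell)$ steps per block overall.

A new group formed from at least two old groups costs $O(\ell)$ further steps, for its near lists and to redirect its cells. Each such merge decreases the number of groups, and each block increases it by one. So merges also cost $O(\ell)$ steps per block. The amortized cost is therefore $O(k)$.

We next bound the number of tables in a dictionary. When a new table is appended, the previous one holds at least $r$ pairs, so $r$ has at least halved since that table was started. After $\lceil\log\ell\rceil$ such events, $r\le c/\ell$. One more such event requires $c/\ell$ insertions and leaves $r=0$. So there are $O(\log\ell)$ tables.

A read searches at most $2\ell$ ladders. Each search examines $O(\ell)$ dictionaries in $O(\ell\log\ell)$ expected steps, and then spends $O(\ell)$ steps reaching and scanning one bucket. The circuit, the near lists and the streams of the right entries take $O(\ell^2)$ steps in total. ∎

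### A.4 Space Bounds

**Proof of Theorem 7.**

*Stale versions.* The links and stream tails kept by the writer are empty. So are the buckets reachable from the rungs that it keeps. No version is yet reachable from the input nodes of future sub-blocks. Apart from `Val`, the writer therefore reaches versions only through the input node of the current handle. Apply Lemmas 4(2) and 11(1) to this handle and to those of the $P$ readers. At most $g(P+1)/2$ versions are stale.

*Words reached by the writer.* A dictionary occupies $O(1)$ words plus $O(1)$ per pair, even counting old copies of its tables. By (G2), a segment with $M\le V$ members has at most $1+2M/\ell$ groups. Its ladders have $O(1+M/\ell)$ rungs and spans. At most $\ell$ segments exist, so these take $O(V)$ words.

The last table of a dictionary holds at most $r+c/\ell$ pairs. Over the dictionaries of one segment, the values $c$ sum to $4M$, and the values $r$ sum to four times the number of members that are still current. A current version is a member of at most one existing segment. So the last tables take $O(V)$ words in total.

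We also use the following fact.

> **(∗)** The dictionaries reachable from rung $i$ contain at most $i$ pairs that belong to buckets before $i$.

Indeed, among those dictionaries only the one for the fine span containing $i$ covers earlier buckets. It covers at most $i/\ell$ of them, and each has at most $\ell$ pairs.

By (∗), the right rung that the writer keeps for a segment reaches $O(1+M/\ell)$ words. The cell lists, `Val`, the open circuit and the decomposition table take $O(V)$ words. So the writer reaches $O(V)$ words.

*Words reached by readers, outside the ladders.* A reader's circuit, chain, near lists, right-entry streams and private memory take $O(\ell^2)$ words. The needed versions take $O(V+H)$ words altogether.

*Words reached by readers, inside the ladders.* Let $s_1<\dots<s_p$ be the distinct times of the held handles. Put $s_0=0$ and let $s_{p+1}$ be the current time. Let $D_y$ be the number of distinct cells written during $(s_y,s_{y+1}]$. For each such cell, the last version written in this period is needed, because its interval contains $s_{y+1}$. These versions are all different, so
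$$\sum_{y=0}^{p}D_y\le V+H.\tag{1}$$

For every segment $S$ ever created, let $N_S$ be the number of its members that are needed now. A version is a member of at most $\ell$ segments, so
$$\sum_SN_S\le\ell(V+H).\tag{2}$$

Consider the buckets at or after some reader's entry rung. By Lemma 11(1), their versions are needed, and each version is filed in only one segment. The contents of these buckets and the corresponding pairs thus take $O(H)$ words overall.

It remains to count the reachable rungs and the extra pairs described in (∗). The number of reachable spans is at most twice the number of reachable rungs.

Suppose readers reach the left ladder of $S$, which has $n$ rungs. Let $s_y$ be the latest reader time in $S$, and let it lie in $G_i$. Readers reach only rungs $i+1,\dots,n$.

- The members of $G_{i+1},\dots,G_n$ are needed at time $s_y$. By (G2), $n-i\le1+2N_S/\ell$.
- The members of $G_1,\dots,G_{i-1}$ belong to distinct cells and were born in $(s_y,e(S)]\subseteq(s_y,s_{y+1}]$. By (G2), $i\le2+2D_y/\ell$.

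With (∗), the remaining cost of this ladder is $O(1+N_S/\ell+D_y/\ell)$. We charge it to $s_y$, which lies in at most $\ell$ segments.

Suppose readers reach the right ladder of $S$, which has $n=\lceil M/\ell\rceil$ rungs. Let $s_y$ be the first reader time after $e(S)$. Its block has a right entry for $S$, and no reader has an earlier one. Let $f$ and $i=\lfloor f/\ell\rfloor+1$ be the values defining that entry. Readers reach only rungs $i+1,\dots,n$.

- The $M-f$ members not yet filed when that block closed are needed at time $s_y$. So $n-i\le1+N_S/\ell$.
- The other $f$ members belong to distinct cells, and all but at most $\ell$ of them were overwritten in $(e(S),s_y]\subseteq(s_{y-1},s_y]$. So $i\le2+D_{y-1}/\ell$.

With (∗), the remaining cost of this ladder is $O(1+N_S/\ell+D_{y-1}/\ell)$. We charge it to $s_y$, which lies in the life of at most $\ell$ segments.

Each reader time is charged for at most $2\ell$ ladders. By (1) and (2), the sum of these costs is
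$$O\Big(P\ell+\frac1\ell\sum_SN_S+\sum_yD_y\Big)=O(P\ell+V+H).\qquad∎$$

## B Proof of the Lower Bound

### B.1 A Family All of Whose Subfamilies Are Hard

**Lemma 12.** *For all $k,r\ge0$ there is a multiset $F(k,r)$ of ranges over at most $2A(k,r)$ points with the following properties.*

1. *Exactly $A(k,r)$ points are designated as starts. Each start is the first point of exactly $r$ ranges, and every range begins at a start.*
2. *For every sub-multiset $F'$, any union circuit that computes all ranges of $F'$ has at least $k|F'|$ gates.*

*Proof.* We use induction on $(k,r)$. If $k=0$ or $r=0$, take four points, all starts, and $r$ copies of each singleton.

Otherwise let $a=A(k,r-1)\ge4^r$. Begin with $F(k-1,a)$, and call its points and ranges *outer*. Immediately before each outer start $p$, insert a fresh copy $C_p$ of the points of $F(k,r-1)$, together with its ranges. Each outer range absorbs the points inserted between its ends. Then extend the $a$ outer ranges that begin at $p$ to the left, so that they begin at the $a$ different starts of $C_p$.

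The starts of the new family are the starts of the copies. There are $a\cdot A(k-1,a)=A(k,r)$ of them, and each begins $r$ ranges. There are at most $2A(k-1,a)$ outer points. So the ratio of non-starts to starts exceeds that of $F(k,r-1)$ by at most $2/a\le2\cdot4^{-r}$. This ratio is 0 for $r=0$, and therefore always below 1.

For property 2, split $F'$ into its outer ranges $F'_{out}$ and the rest, $F'_{in}$. Call a node of the circuit *outer* if it contains an outer point. We count gates by their number of outer operands.

*No outer operand.* The nodes contained in $C_p$ form a circuit that computes the ranges of $F'_{in}$ lying in $C_p$. Applying the induction hypothesis to each copy gives at least $k|F'_{in}|$ such gates.

*Two outer operands.* Intersect every node with the set of outer points. Delete the empty nodes and bypass the gates with an empty operand. The result is a circuit that computes the original ranges of $F'_{out}$. By induction, there are at least $(k-1)|F'_{out}|$ such gates.

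*One outer operand.* Let $R\in F'_{out}$ have first point $z$. Walk from a node equal to $R$ down to the input $\{z\}$, always moving to an operand that contains $z$. The first node is outer and the last is not. The last outer node on the walk is therefore a gate with exactly one outer operand. This gate contains $z$ and is contained in $R$, so its first point is $z$. Different outer ranges have different first points, which gives at least $|F'_{out}|$ such gates.

The three counts sum to at least $k|F'|$. ∎

### B.2 From Heaps to Circuits

**Proof of Theorem 8.** Let $n=\min(V,1/\varepsilon)$ and $k=\alpha_g(n)-2$. We may assume $k\ge1$. Put $a=A(k+1,g)$, so that $a\ge4^{g+1}\ge4(g+1)$. The number of ranges in $F(k,a)$ is
$$m=a\cdot A(k,a)=A(k+1,g+1)<n,$$
and it has at most $2m/a$ points.

Place $\lfloor V/m\rfloor$ disjoint copies of this family one after another. Let $M$ and $q$ be the total numbers of ranges and points. Then
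$$V/2<M\le V,\qquad q\le\frac{M}{2(g+1)},\qquad g\le\frac{M}{16},$$
where the last inequality uses $M\ge m\ge4a$.

*The execution.* Give each range its own cell. Construct a sequential execution $E$ by doing the following for each point $z$, in order.

1. For each range $R$ that begins at $z$, write a new version $o_R$ to the cell of $R$.
2. A new reader, also called $z$, takes a snapshot and keeps the handle.
3. For each range $R$ that ends at $z$, overwrite the cell of $R$.

Reader $z$ needs $o_R$ exactly when $z\in R$. The execution has $2M\le L$ writes and $q\le M/2$ snapshots. With initialization, it takes at most $\tau(V+2.5M)\le4.5\tau M$ steps.

*Most ranges are represented exactly.* Consider the final configuration. Say that reader $z$ *reaches* an object if a path leads to it from that reader's local variables. Call $R$ *spoiled* if $o_R$ is reachable from the global variables or the writer's local variables, or if some reader $z\notin R$ reaches it.

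By Assumption 2, deleting readers from $E$ changes neither the steps of the remaining processes nor what they reach. If we delete all readers, then $H=0$ and no $o_R$ is needed. So at most $g$ ranges are spoiled in the first way.

If we delete all readers but $z$, then $H\le m$, so $\varepsilon H<1$. Thus reader $z$ spoils at most $g+1$ ranges.

The number of spoiled ranges is at most $g+q(g+1)\le9M/16$. So at least $7M/16$ ranges are unspoiled.

Let $R$ be unspoiled. A reader $z\in R$ must be able to obtain $o_R$ by a later read. Pointers are opaque and $o_R$ cannot be reached from the global variables or the writer, so $z$ reaches $o_R$. Hence the set of readers that reach $o_R$ is exactly $R$.

*The circuit.* Form a directed graph whose vertices are the objects and the readers. Its edges are the pointers stored in objects and in the readers' local variables. Each pointer was stored by a different step, so there are at most $4.5\tau M$ edges.

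Delete the objects that no reader reaches, and contract the strongly connected components. Process the remaining vertices in topological order. The set of readers that reach a vertex is the union of the corresponding sets of its predecessors, and it can be computed with at most one gate per incoming edge. This yields a union circuit with at most $4.5\tau M$ gates that computes every unspoiled range.

The nodes contained in one copy of $F(k,a)$ form a circuit for the unspoiled ranges of that copy. Different copies use different gates. By Lemma 12,
$$4.5\,\tau M\ \ge\ k\cdot\frac{7M}{16},$$
and so $\tau\ge7k/72\ge k/11$.

For a randomized implementation, the sequence of operations in $E$ is fixed in advance. Give each process the same coins in $E$ and in the executions with readers deleted. For every outcome of the coins, the number of steps is at least $k$ times the number of unspoiled ranges. The expected number of unspoiled ranges is at least $7M/16$, so taking expectations gives the same bound. ∎
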